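# Nonnegative Estimation of Bounded Invariance Penalties: Sharp Trade-offs Between Bias and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-aware optimizers for out-of-distribution (OOD) generalization, such as Pareto Invariant Risk Minimization (PAIR), accept only nonnegative loss values. The unbiased minibatch estimate of the IRMv1 penalty can be negative, and PAIR repairs it heuristically. We determine how far any repair can go when the per-example gradients have a known bound and both the penalty and its estimate are normalized to $[0,1]$. To reach bias $b$: i) a fixed minibatch needs $\Theta(1/b)$ examples; ii) a minibatch whose size is chosen sequentially needs $2\ln(1/b)+O(\log\log(1/b))$ examples on average, in the worst case over distributions. For two-valued gradients $\pm1$ at an exactly invariant predictor, the optimal mean size falls to $(\sqrt{2/(\pi e)}+o(1))\ln(1/b)$. One algorithm attains both constants, and also the optimal constant at every penalty value $b^\gamma$ with $0<\gamma<1$. A logarithmic mean size suffices for every functional that is nonnegative on all distributions and has a bounded fixed-sample unbiased estimator. The results concern bias and expected sample counts; they do not establish convergence of the optimizer.

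## 1 Introduction

Most methods for OOD generalization combine Empirical Risk Minimization (ERM) with an invariance penalty, such as IRMv1 (Arjovsky et al., 2019) or V-REx (Krueger et al., 2021). Chen et al. (2023) treat the combination as a multi-objective problem. Their method, PAIR, looks for a model whose losses become equal after multiplication by a preference vector. The numerical *values* of the penalties therefore steer both training and model selection. The default preference for IRMv1 is $10^{10}$, so even a tiny systematic error in that value is magnified enormously.

This creates a dilemma. The solver requires nonnegative inputs, but the usual unbiased estimate of IRMv1 takes both signs. Chen et al. (2023, Appendix D.4.2) propose two heuristics, one that shifts minibatch estimates and one that rescales their negative values, and they regard a rigorous remedy as essentially impossible. For exact unbiasedness they are right, by a theorem of Jacob & Thiery (2015). That theorem leaves the quantitative question open:

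> *How small can the bias of a nonnegative estimate of an invariance penalty be, for a given number of examples?*

The answer depends on how examples are counted. If the batch never exceeds $n$ examples, the best possible bias is of order $1/n$ (Proposition 1). No tuning of the heuristics can change this order. If the batch has $n$ examples *on average*, and estimates stay in the range of the penalty, the best possible bias is $e^{-n/2}$ up to polynomial factors (Theorem 1).

To reach this rate, we draw examples one at a time and stop according to a ratio of leave-one-out statistics. On sign-valued data, the resulting algorithm also has the optimal leading constant as the penalty approaches zero, which is the regime that PAIR targets (Theorem 2). The construction extends to all nonnegative functionals with a bounded kernel (Theorem 3). Its remaining bias can be converted into a known affine shift (Corollary 1). Table 1 shows the size of the gain.

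**Table 1:** Examples needed for bias $b$. Numerical entries are evaluations of the proved bounds.

| Resource | Optimal value as $b\to0$ | At $b=10^{-12}$ |
|---|---|---|
| Fixed batch size | $\Theta(1/b)$ | between $7\cdot10^{10}$ and $10^{12}$ |
| Mean batch size, worst case | $(2+o(1))\ln(1/b)$ | between 48 and 108 |
| Mean batch size, zero penalty, sign data | $(0.4839\ldots+o(1))\ln(1/b)$ | at most 31 |

## 2 Background and related work

**Problem setup.** Fix a predictor $f$, a loss $\ell$ and $k$ training environments. The IRMv1 penalty is

$$\mathcal L_{\rm IRM}=\sum_{e=1}^k(\mathbb E_eG)^2,\qquad G=\partial_w\,\ell(wf(X),Y)\big|_{w=1}.$$

We assume $|G|\le B$ for a known $B$. After choosing $e$ uniformly at random, estimating $\mathcal L_{\rm IRM}/(kB^2)$ reduces to estimating $(\mathbb EZ)^2$ for $Z=G/B\in[-1,1]$.

In general, let $\theta(P)\in[0,1]$ be the target. An *estimator* draws i.i.d. $Z_1,Z_2,\ldots\sim P$, may use independent randomness, stops after an almost surely finite number $N$ of draws, and returns $T$. It is **$b$-accurate** if $T\in[0,1]$ and $|\mathbb E_PT-\theta(P)|\le b$ for every $P$ in the model. Some limit on the size of $T$ is necessary: otherwise one could run any estimator with a tiny probability and divide its output by that probability. Throughout, $0<b\le1/4$ and $L=\ln(1/b)$.

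Our lower bounds for IRMv1 use the **sign model**, in which $Z=\pm1$ has an unknown mean $\mu$ and $\theta=\mu^2$. This is an instance of the problem above for every $k$. Take the square loss $\frac12(\hat y-y)^2$, $f\equiv1$, and $Y=1-BZ$ in all environments.

**Nonnegative unbiased estimation.** Building on Keane & O'Brien (1994), Jacob & Thiery (2015, Theorem 3.1) prove the following. For a continuous $F\ge0$ on $[-1,1]$ that is not identically zero, $F(\mathbb EZ)$ has a nonnegative unbiased estimator if and only if $F(x)\ge\varepsilon(1-|x|)^m$ for some $\varepsilon>0$ and $m$. Thus $\mu^2$ is excluded and $\mu^2+b$ is allowed, but no cost is given.

**Bernoulli factories.** A Bernoulli factory turns coins of unknown bias $x$ into a coin of bias $F(x)$. Nacu & Peres (2005) bound its running time for smooth $F$ that stay away from $0$ and $1$, with constants that depend on $F$. The sign model corresponds to $F(x)=(2x-1)^2=1-4x(1-x)$. This function can be simulated from quantum coins but not from classical ones (Dale et al., 2015). Huber's (2016) linear factory simulates $4x(1-x)/(1+b)$ with $O(1/b)$ flips on average, which is the best earlier bound known to us.

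**Techniques from earlier work.** Our continuation rule is the reverse-time martingale construction of Łatuszyński et al. (2011, Algorithm 4), with its lower sequence set to zero. We apply it to the positive part of a U-statistic and terminate it with a boundary of the kind used in sequential testing (Lai, 1988). The worst-case lower bound applies Wald's (1947) information inequality. The bound at zero penalty needs a different argument, which combines likelihood-ratio mixtures (Robbins & Siegmund, 1970) with an explicit potential function.

## 3 Estimation challenges in IRMv1 and a sequential fix

We first treat squared means. All proofs are in Appendix B.

### 3.1 Drawbacks of fixed minibatches

The squared sample mean of $n$ draws is nonnegative and has bias at most $1/n$. No nonnegative function of the same batch improves on this by more than a constant factor.

**Proposition 1.** *In the sign model, every estimator with $T\ge0$ that uses at most $n\ge2$ draws satisfies*

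$$\sup_\mu|\mathbb E_\mu T-\mu^2|>\frac1{14n}.$$

*No upper bound on $T$ is assumed here.*

In particular, the proposition covers both heuristics of Chen et al. (2023), for all choices of their constants that make the estimate nonnegative.

### 3.2 Sequential estimation for IRMv1

Let $h$ be a symmetric measurable function of $r\ge2$ arguments with values in $[-1,1]$, and let $\theta(P)=\mathbb E_Ph(Z_1,\ldots,Z_r)$. For IRMv1, $r=2$ and $h(z,z')=zz'$.

Let $U_n$ be the average of $h$ over all $r$-subsets of the first $n$ draws. Let $U_n^{(i)}$ be the same statistic with draw $i$ omitted. Writing $x^\pm=\max(\pm x,0)$, define

$$\rho_r=U_r^+,\qquad \rho_n=\frac{U_n^+}{\frac1n\sum_{i=1}^n\big(U_n^{(i)}\big)^+}\quad(n>r),\qquad \frac00:=0 .$$

Since $U_n$ is the average of the $U_n^{(i)}$, Jensen's inequality gives $\rho_n\in[0,1]$.

> **Algorithm 1.** Input: a horizon $M$ and thresholds $\tau_n$.
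>
> Draw $Z_1,\ldots,Z_{r-1}$. For $n=r,\ldots,M$:
> 1. Draw $Z_n$.
> 2. With probability $1-\rho_n$, return $0$.
> 3. If $U_n\ge\tau_n$ or $n=M$, return $1$.

Without step 3, a run would survive to time $n$ with probability exactly $\mathbb EU_n^+$, which tends to $\theta$ when $\theta\ge0$. Step 2 can end a run only when some leave-one-out statistic is nonpositive. Once $U_n$ is well above zero, this is exponentially unlikely ever to happen again. Step 3 can then return $1$ at almost no cost in bias.

**Theorem 1.** *Let $Z$ take values in the unit ball of a separable real Hilbert space, and let $\theta=\|\mathbb EZ\|^2$. Let $\Lambda>3$ solve $\Lambda-3\ln\Lambda=L+6$.*

*(i) Run Algorithm 1 with $h(z,z')=\langle z,z'\rangle$, $M=1+\lceil2/b\rceil$ and $\tau_n=2(\Lambda-\ln n)/(n-1)$. For every distribution of $Z$,*

$$\theta\le\mathbb ET\le\theta+b,\qquad \mathbb EN\le2\Lambda+\ln(2\Lambda+12)+13=2L+7\ln L+O(1).$$

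*(ii) Every $b$-accurate estimator for the sign model has*

$$\sup_\mu\mathbb E_\mu N\ge2L-2\ln L-O(1).$$

The upper bound depends on neither the dimension nor the number of environments. It also covers V-REx for losses in $[0,B]$. For independent uniform environments $e,e'$, the variance of the risks is $\frac12\mathbb E_{e,e'}(\mathcal L_e-\mathcal L_{e'})^2$. After fixing the pair, we take $Z$ to be the difference of two sampled losses divided by $B$, at two examples per draw.

### 3.3 Optimality near invariance

A large preference drives the penalty towards zero, so the cost at small $\theta$ matters most. Algorithm 1 becomes cheaper there, by exactly the largest possible factor. Let

$$c_0=\sqrt{2/(\pi e)}=0.4839\ldots$$

**Theorem 2.** *Fix $\gamma\in(0,1)$ and let $b\to0$. Every family of $b$-accurate estimators for the sign model satisfies*

$$\mathbb E_\mu N\ge\begin{cases}\big(2(1-\gamma)+c_0\gamma-o(1)\big)L,&\mu^2=b^\gamma,\\[2pt] \big(c_0-o(1)\big)L,&\mu=0.\end{cases}$$

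*The algorithm of Theorem 1, which does not depend on $\gamma$, attains each bound up to $o(L)$.*

Any $Z\in[-1,1]$ can be randomly rounded to a sign with the same mean. The upper bounds in Theorem 2 are therefore attainable for all bounded scalar data.

## 4 General nonnegative penalties

### 4.1 Methodology outcomes

**Lessons from the IRMv1 example.** Two properties made the cost logarithmic. The negative part of $U_n$ is of order $1/n$, and the fluctuations of $U_n$ shrink as it approaches zero. Both follow from nonnegativity of the target, without any sum-of-squares representation.

**Theorem 3.** *Let $h:\mathcal Z^r\to[-1,1]$ be symmetric and measurable, with $r\ge2$. Suppose that $\theta(P)\ge0$ for every distribution $P$ on $\mathcal Z$.*

*(i) Run Algorithm 1 with $M=\lceil2r^2/b\rceil$ and $\tau_n=\Gamma/n$, where $\Gamma=128r\ln(2M/b)+4r^3$. For every $P$,*

$$\theta\le\mathbb ET\le\theta+b,\qquad\mathbb EN\le r+2\Gamma+20r\ln M=O(rL+r^3).$$

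*(ii) For each $r\ge2$ there is such a kernel for which, when $b$ is small enough, every $b$-accurate estimator has $\sup_P\mathbb E_PN\ge rL/6$.*

For example, the theorem applies after normalization to the Hilbert–Schmidt independence criterion with bounded kernels. It also applies to every polynomial in the means of finitely many $[0,1]$-valued features that is nonnegative on the unit cube.

**Replacing the bias by a known shift.** Adding a known constant to an objective changes neither its gradient nor the ranking of models. The bias of Algorithm 1 can be put in this form, up to a known positive scale factor.

**Corollary 1.** *In the settings of Theorems 1(i) and 3(i), there is a $[0,1]$-valued estimator whose mean is exactly $(\theta+b)/(1+b)$. Its expected number of draws exceeds that of Algorithm 1 by at most $3$ in the first setting and $2r^2+1$ in the second.*

Any estimator with this mean is $b$-accurate. Hence the optimal worst-case mean cost of an exact classical Bernoulli factory for $4x(1-x)/(1+b)$ is $2L+O(\log L)$ flips.

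### 4.2 Theoretical discussions and practical considerations

**Consequences for preferences.** Suppose that IRMv1 has preference $p$. Require an estimate in $[0,kB^2]$ whose weighted bias $p\,|\mathbb E\widehat{\mathcal L}_{\rm IRM}-\mathcal L_{\rm IRM}|$ is at most $\epsilon$ on every problem with $|G|\le B$. This is $b$-accuracy with $b=\epsilon/(pkB^2)$. As $p\to\infty$, the necessary and sufficient fixed batch size is $\Theta(pkB^2/\epsilon)$. The necessary and sufficient worst-case mean batch size is $(2+o(1))\ln p$.

**The square is essential.** For the unsquared target $|\mu|$, every $b$-accurate estimator has worst-case mean size at least $1/(16b)$ (Appendix B.3). Sequential sampling gives no exponential gain for that penalty.

**Practical considerations.** Three limits should be kept in mind.

- The batch occasionally has size of order $1/b$. Proposition 1 shows that this is unavoidable.
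- Algorithm 1 returns one bit. About $1/\theta$ outputs must be averaged to measure $\theta$ to constant relative accuracy. PAIR's weights are nonlinear in the estimated losses, so small bias in the losses does not imply small bias in the weights.
- We count examples. For signs, $\rho_n$ takes constant arithmetic work, since there are at most two leave-one-out values. General kernels need more, and the rare correction step in Corollary 1 is computationally expensive.

## 5 Conclusion

We quantified the conflict between nonnegativity and unbiasedness in estimating bounded invariance penalties. With a fixed batch, the bias for IRMv1 cannot fall faster than the inverse batch size. With a sequential batch it falls exponentially in the mean size, and a single leave-one-out algorithm has the optimal leading constants in the worst case and, for sign data, near invariance. Designing a preference-aware optimizer that exploits such estimates remains open.

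# Appendix

## A Notations

To analyze Algorithm 1, draw a list of $M$ i.i.d. points and present it in uniformly random order. Toss the coins of step 2 for all $n\le M$, even after the algorithm has returned.

| Symbol | Meaning |
|---|---|
| $I_n$ | the set of list indices in the first $n$ positions |
| $\mathcal G_n$ | the $\sigma$-field generated by the list and $I_n,\ldots,I_M$ |
| $\mathcal A_n$ | the event that the coins at times $r,\ldots,n$ all say "continue" |
| $m^*$ | the largest $m\in(r,M]$ with $\rho_m<1$, or $r$ if there is none |
| $D$ | $\mathbb P(T=1\mid\mathcal G_M)-U_M$, a known function of the list |
| $q_n$ | $\mathbb P(U_n<\tau_n)$ |
| $S_n,\ \bar Z_n$ | the sum and the mean of the first $n$ draws |
| $d(x\Vert y)$ | the relative entropy between Bernoulli laws with means $x$ and $y$ |
| $\phi$ | the standard normal density; note that $c_0=2\phi(1)$ |

Given $\mathcal G_n$, the set $I_{n-1}$ is $I_n$ with a uniformly chosen element removed. For $m>r$ we have $\{m^*=m\}\in\mathcal G_m$. On that event some $U_m^{(i)}$ is nonpositive, because otherwise $\rho_m=1$.

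## B Theoretical discussions

### B.1 Proof for Proposition 1

Let $F(\mu)=\mathbb E_\mu T$, and suppose that the bias is at most $x/n$ with $x=1/14$. For $\mu=\tanh t$, the likelihood ratio of $n$ signs against fair signs is $e^{tS_n}/\cosh^nt$. Cauchy–Schwarz gives

$$(\mathbb E_0Te^{tS_n})^2\le\mathbb E_0T\cdot\mathbb E_0Te^{2tS_n}.$$

Since $\cosh2t/\cosh^2t=1+\mu^2$, this reads

$$F(\mu)^2\le F(0)\,F(\tanh2t)\,(1+\mu^2)^n.$$

Take $\mu=n^{-1/2}$ and use $\tanh2t\le2\mu$. We obtain $(1-x)^2\le e\,x(4+x)$. The left side exceeds $0.86$ and the right side is below $0.80$, a contradiction. ∎

### B.2 Two general lemmas

**Lemma 1.** *For any kernel and thresholds:*

*(a) $\mathbb P(\mathcal A_n\mid\mathcal G_n)=U_n^+$.*

*(b) $0\le D\le U_M^-+\mathbb P(\mathcal E\mid\mathcal G_M)$, where $\mathcal E=\bigcup_{r\le n<M}\big(\mathcal A_n\cap\{U_n\ge\tau_n,\ m^*>n\}\big)$.*

*(c) $\mathbb EN\le r+\sum_{n=r}^{M-1}q_n\,\mathbb EU_n^+$.*

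*Proof.* (a) This holds for $n=r$. If it holds for $n-1$, then $\mathbb P(\mathcal A_n\mid\mathcal G_{n-1})=\rho_nU_{n-1}^+$. Now condition on $\mathcal G_n$, and note that $\mathbb E[U_{n-1}^+\mid\mathcal G_n]$ is the denominator of $\rho_n$. If that denominator is zero, so is $U_n^+$.

(b) The event $\mathcal A_M$ implies $T=1$. By (a),

$$\mathbb P(T=1\mid\mathcal G_M)=U_M^++\mathbb P(T=1,\mathcal A_M^c\mid\mathcal G_M).$$

In the last event, the algorithm returns $1$ at some $n<M$ and a later coin says "stop". This implies $\mathcal E$.

(c) We have $\{N>n\}\subseteq\mathcal A_n\cap\{U_n<\tau_n\}$. By (a), this event has probability $\mathbb E[U_n^+;U_n<\tau_n]$. An increasing and a decreasing function of $U_n$ are nonpositively correlated, so the probability is at most $q_n\mathbb EU_n^+$. Sum over $n$. ∎

**Lemma 2 (Wald's inequality).** *Suppose that the draws are independent under $\mathbb P$ and under $\mathbb Q$, with $n$-th laws $P_n$ and $Q_n$. If an estimator stops almost surely under both and $T\in[0,1]$, then*

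$$\sum_{n\ge1}\mathbb P(N\ge n)\,\mathrm{KL}(P_n\Vert Q_n)\ge d(\mathbb E_{\mathbb P}T\,\Vert\,\mathbb E_{\mathbb Q}T).$$

*Proof.* By the chain rule, the first $m$ terms sum to the relative entropy of the transcripts up to time $N\wedge m$. Apply data processing to a coin with bias $T\,\mathbf 1\{N\le m\}$. Then let $m\to\infty$, using lower semicontinuity of $d$. ∎

We use the lemma with two elementary facts. First, $d(x\Vert y)\ge x\ln(x/y)-x+y$, and for $x\ge y$ the function $d$ increases in $x$ and decreases in $y$. Second, the relative entropy of a sign with $\mu^2=\theta$ from a fair sign is

$$\sum_{j\ge1}\frac{\theta^j}{2j(2j-1)}\le\frac\theta2(1+\theta).\tag{1}$$

### B.3 Proof for Theorem 1

Write $V_n=\|\bar Z_n\|^2$. We have $n(n-1)U_n=\|S_n\|^2-\sum_i\|Z_i\|^2$ and $nV_n\le\sum_i\|Z_i\|^2\le n$. Therefore

$$\frac{nV_n-1}{n-1}\le U_n\le V_n.\tag{2}$$

Also $M\le3/b$, so $\Lambda>\ln M+2$. The next lemma combines the $\cosh$ method of Pinelis (1994) with a martingale argument for sampling without replacement, in the spirit of Serfling (1974).

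**Lemma 3.** *Let $2\le n<m$ and $t>0$. On $\{m^*=m\}$,*

$$\mathbb P\Big(\max_{n\le j\le m}V_j\ge t\ \Big|\ \mathcal G_m\Big)\le2e\cdot e^{-(n-1)t/2}.$$

*Proof.* We first show that, for a random vector with $\|\eta\|\le1$, a fixed vector $x$ and $s\ge0$,

$$\mathbb E\cosh\|x+s(\eta-\mathbb E\eta)\|\le e^{s^2/2}\cosh\|x\|.\tag{3}$$

Write $x-s\mathbb E\eta=au$ with $a\ge0$ and $\|u\|=1$, and put $w=\langle u,\eta\rangle$. Then

$$\|au+s\eta\|^2\le\tfrac{1+w}2(a+s)^2+\tfrac{1-w}2(a-s)^2.$$

The function $\cosh\sqrt{\cdot}$ is convex and increasing. Hence the left side of (3) is at most $\mathbb E\cosh(a+s\varepsilon)$, where $\varepsilon$ is a sign with mean $\mathbb Ew$. Hoeffding's lemma bounds this by $e^{s^2/2}\cosh(a+s\mathbb Ew)$. Since $a+s\mathbb Ew=\langle u,x\rangle$, inequality (3) follows.

Next, $\bar Z_j=\bar Z_{j+1}-(Z_{j+1}-\bar Z_{j+1})/j$, and $\mathbb E[Z_{j+1}\mid\mathcal G_{j+1}]=\bar Z_{j+1}$. On $\{m^*=m\}$, some $U_m^{(i)}\le0$, so $\|S_m\|\le1+\sqrt{m-1}\le\sqrt{2m}$. Iterating (3) gives, for $\lambda>0$,

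$$\mathbb E\big[\cosh(\lambda\|\bar Z_n\|)\mid\mathcal G_m\big]\le\exp\Big(\lambda\sqrt{\tfrac2m}+\frac{\lambda^2}2\sum_{j=n}^{m-1}\frac1{j^2}\Big)\le\exp\Big(1+\frac{\lambda^2}{2(n-1)}\Big).$$

The last step uses $\lambda\sqrt{2/m}\le1+\lambda^2/(2m)$ and $\sum_{j=n}^{m-1}j^{-2}\le\frac1{n-1}-\frac1{m-1}$.

By convexity, $\cosh(\lambda\|\bar Z_j\|)$ is a submartingale as $j$ decreases. Doob's maximal inequality with $\lambda=(n-1)\sqrt t$ finishes the proof. ∎

**The bias.** We show that $D\le b$ for every list. This suffices because $D\ge0$ and $\mathbb ED=\mathbb ET-\theta$. All probabilities in this step are conditional on the list. By (2), $U_M^-\le1/(M-1)\le b/2$.

Split $\{2,\ldots,M-1\}$ into the blocks $\{n:e^{j/\Lambda}\le n-1<e^{(j+1)/\Lambda}\}$, $j\ge0$. At most $1+\Lambda\ln M\le\Lambda^2$ of them are nonempty. Consider a block with smallest element $a$. For each $n$ in it,

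$$\frac{(a-1)\tau_n}2\ge\Big(1-\frac1\Lambda\Big)(\Lambda-\ln n)\ge\Lambda-\ln a-2=:x>0.$$

Put $t=2x/(a-1)$. Let $V^*=\max_{a\le n\le m^*}V_n$ if $m^*>a$, and $V^*=0$ otherwise. This variable is $\mathcal G_a$-measurable.

By (2), the part of $\mathcal E$ belonging to the block lies in $\mathcal A_a\cap\{V^*\ge t\}$. By Lemma 1(a), its probability is at most $\mathbb E[U_a^+;V^*\ge t]\le\mathbb E[V^*;V^*\ge t]$. Integrating the tail bound of Lemma 3 gives

$$\mathbb E[V^*;V^*\ge t]\le2e\Big(t+\frac2{a-1}\Big)e^{-x}=4e^3(x+1)\frac a{a-1}e^{-\Lambda}\le8e^3\Lambda e^{-\Lambda}.$$

Summing over the blocks, $\mathbb P(\mathcal E)\le8e^3\Lambda^3e^{-\Lambda}=8e^{-3}b<b/2$. Lemma 1(b) now gives $D\le b$.

**The mean size.** Let $Q=\sum_{n=2}^{M-1}q_n$. Because $0\le q_n\le1$,

$$\sum_{n=2}^{M-1}\frac{q_n}n\le\int_1^{1+Q}\frac{dx}x=\ln(1+Q).$$

Also $\theta+\mathbb EU_n^-=\mathbb EU_n^+\le\mathbb EV_n\le\theta+1/n$. Lemma 1(c) therefore gives

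$$\mathbb EN\le2+\theta Q+\sum_{n=2}^{M-1}q_n\mathbb EU_n^-\le2+\theta Q+\ln(1+Q).\tag{4}$$

If $\theta<1/M$, this is at most $3+\ln M$, and if $\theta=0$ it is at most $2+\ln M$. Both are within the claimed bound.

Suppose now that $\theta\ge1/M$. Put $A=1+2(\Lambda+\ln\theta)>0$ and

$$H_n=2\langle\mathbb EZ,S_n\rangle-n\theta\le nV_n .$$

For $n\ge1/\theta$, the event $U_n<\tau_n$ implies $H_n<A$, by (2).

The increments of $H_n$ are i.i.d. with mean $\theta$. They are at most $1$ and lie in an interval of length $4\sqrt\theta$. By Wald's identity, the first time at which $H_n\ge A$ has mean at most $(A+1)/\theta$. By Hoeffding's inequality, the expected number of later times with $H_n<A$ is at most

$$\sum_{j\ge1}\mathbb P(H_j<0)\le\sum_{j\ge1}e^{-j\theta/8}\le\frac8\theta .$$

Including the times $n<1/\theta$, we obtain

$$\theta Q\le A+10=2(\Lambda+\ln\theta)+11.\tag{5}$$

In particular $1+Q\le(2\Lambda+12)/\theta$. Substituting into (4),

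$$\mathbb EN\le2\Lambda+\ln(2\Lambda+12)+13+\ln\theta .$$

Since $\theta\le1$ and $\Lambda=L+3\ln L+O(1)$, part (i) follows.

**The lower bound.** Apply Lemma 2 to signs with $\mu^2=\theta=1/L$ and to fair signs. By (1), for small $b$,

$$\mathbb E_\mu N\ge\frac{d(\theta-b\,\Vert\, b)}{\theta(1+\theta)/2}\ge2L-2\ln L-O(1).\qquad∎$$

**Remarks.** At $b=10^{-12}$ we have $\Lambda<45.06$, which gives the upper bound $108$ in Table 1. The entry $31$ comes from $2+\ln M$. For the lower bound $48$, take $\theta=0.2$: then $d(\theta-b\Vert b)>5.02$, and the series in (1) is below $0.104$.

For the target $|\mu|$, compare $\mu=4b$ with $\mu=0$. Lemma 2 and (1) give $16b^2\,\mathbb E_\mu N\ge d(3b\Vert b)\ge b$, as claimed in Section 4.2.

### B.4 Proof for Theorem 2

**The upper bounds.** For signs, $U_n^-=(1-S_n^2/n)^+/(n-1)$. Take any sequence with $n\to\infty$ and $\mu\to0$, and pass to a subsequence on which $\sqrt n\mu\to x\in[-\infty,\infty]$. By the central limit theorem, with $\xi$ standard normal,

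$$n\,\mathbb E_\mu U_n^-\longrightarrow\mathbb E\big(1-(\xi+x)^2\big)^+\le\mathbb E(1-\xi^2)^+=2\phi(1)=c_0 .$$

The limit is read as $0$ when $x$ is infinite. The inequality holds because, among intervals of a given length, the centered one has the largest Gaussian measure.

Hence, for each $\varepsilon>0$ and all small enough $|\mu|$, the first inequality in (4) gives

$$\mathbb E_\mu N\le\theta Q+(c_0+\varepsilon)\ln(1+Q)+O_\varepsilon(1).$$

At $\theta=0$, use $Q\le M$. At $\theta=b^\gamma$, inequality (5) gives $\theta Q\le2(1-\gamma)L+o(L)$ and $\ln(1+Q)\le\gamma L+o(L)$. Letting $\varepsilon\to0$ proves both upper bounds.

**The lower bound at zero.** We prove a one-sided statement, which is needed again below.

**Lemma 4.** *Suppose that a $[0,1]$-valued estimator for the sign model satisfies $\mathbb E_0T\le\beta$ and $\mathbb E_\mu T\ge\mu^2-\beta$ for all $\mu$. Then $\mathbb E_0N\ge(c_0-o(1))\ln(1/\beta)$ as $\beta\to0$, uniformly over such estimators.*

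*Proof.* We may assume $\mathbb E_0N<\infty$.

*Step 1: Brownian embedding.* Under $\mathbb W_v$, let $W_t$ be a Brownian motion with drift $v$, started at $0$. Write $\mathbb E^v$ for the expectation. Let $\sigma_0=0$, and let $\sigma_n$ be the first time after $\sigma_{n-1}$ at which $W$ has moved by $1$.

The increments are i.i.d. signs with mean $\tanh v$, and for $v=0$ each takes mean time $1$. Feed them to the estimator, whose private randomness we include in the time-zero $\sigma$-field. Then $\sigma=\sigma_N$ is a stopping time that is finite under every $\mathbb W_v$, and $\mathbb E^0\sigma=\mathbb E_0N$. At time $\sigma$, the likelihood ratio of $\mathbb W_v$ to $\mathbb W_0$ is $e^{vW_\sigma-v^2\sigma/2}$. Put $s=\sigma+1$.

*Step 2: a potential.* Let $\psi$ be the even function that vanishes on $[-1,1]$ and satisfies

$$\psi(y)=(y^2-1)\int_1^y\frac{\phi(1)-x\phi(x)}{(x^2-1)^2\phi(x)}\,dx\qquad(y>1).$$

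The function $x\phi(x)$ has a nondegenerate maximum at $x=1$. The integrand is therefore positive and extends smoothly to $x=1$. It follows that $\psi\ge0$ and that $\psi'$ is locally Lipschitz.

Denote the integral by $I(y)$ and put $w=y^2-1$. Since $w''-yw'+2w=0$, for $y>1$ we have

$$\psi''-y\psi'+2\psi=\frac{(w^2\phi I')'}{w\phi}=\frac{(\phi(1)-y\phi)'}{w\phi}=1.$$

L'Hôpital's rule gives $I(y)\sim\phi(1)/(y^5\phi(y))$, and so

$$\psi(y)\sim\frac{\phi(1)}{|y|^3\phi(y)}\qquad(|y|\to\infty).\tag{6}$$

Let $\Psi(t,x)=t\,\psi(x/\sqrt t)$. Away from the curves $x^2=t$,

$$\big(\partial_t+\tfrac12\partial_x^2\big)\Psi=\tfrac12\,\mathbf 1\{x^2>t\}.$$

Itô's formula applies because $\psi'$ is locally Lipschitz. It shows that $\Psi(t+1,W_t)-t/2$ is a local supermartingale under $\mathbb W_0$, started at $0$. Localization and Fatou's lemma give

$$\mathbb E^0\big[s\,\psi(W_\sigma/\sqrt s)\big]\le\tfrac12\mathbb E_0N.\tag{7}$$

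*Step 3: the potential dominates a mixture.* For $R\ge1$, let

$$F_R(y)=\int_{|x|\ge R}e^{xy-x^2/2}\,\frac{dx}{|x|^3}.$$

We have $\phi(y)F_1(y)=\mathbb E[|\xi+y|^{-3};|\xi+y|\ge1]\sim|y|^{-3}$ as $|y|\to\infty$.

Fix $\varepsilon\in(0,1)$. By (6), $F_R\le F_1\le(1+\varepsilon)\psi/\phi(1)$ outside some compact interval. On that interval, $F_R\to0$ uniformly as $R\to\infty$. We can therefore fix $R=R(\varepsilon)$ such that, everywhere,

$$F_R\le(1+\varepsilon)\frac{\psi}{\phi(1)}+\varepsilon.\tag{8}$$

Define

$$J=\int_{\beta^{(1-\varepsilon)/2}\le|v|\le\varepsilon}\mathbb W_v(v^2s\ge R^2)\,\frac{dv}{|v|^3}.$$

Change measure to $\mathbb W_0$, and use $e^{-v^2\sigma/2}\le e^{\varepsilon^2/2}e^{-v^2s/2}$. Substituting $x=v\sqrt s$ and applying (7) and (8), we get

$$J\le e^{\varepsilon^2/2}\,\mathbb E^0\big[sF_R(W_\sigma/\sqrt s)\big]\le e^{\varepsilon^2/2}\Big(\frac{1+\varepsilon}{c_0}\,\mathbb E_0N+\varepsilon(\mathbb E_0N+1)\Big).\tag{9}$$

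*Step 4: accuracy makes the mixture large.* Let $t_v=R^2/v^2$. Hölder's inequality with exponent $2/\varepsilon$, together with $0\le T\le1$, gives

$$\mathbb E^v[T;\sigma<t_v]=\mathbb E^0\big[T\,\mathbf 1\{\sigma<t_v\}\,e^{vW_{t_v}-R^2/2}\big]\le\beta^{1-\varepsilon/2}e^{R^2/\varepsilon}.$$

On the range of integration $v^2\ge\beta^{1-\varepsilon}$, so this is $o(v^2)$ uniformly as $\beta\to0$. On the same range,

$$\mathbb E^vT\ge\tanh^2v-\beta\ge(1-\varepsilon^2-o(1))v^2.$$

Subtracting, and using $T\le1$, yields $\mathbb W_v(v^2s\ge R^2)\ge(1-\varepsilon^2-o(1))v^2$. Hence

$$J\ge\big((1-\varepsilon^2)(1-\varepsilon)-o(1)\big)\ln(1/\beta).$$

Compare this with (9). Let $\beta\to0$ and then $\varepsilon\to0$. ∎

Taking $\beta=b$ proves the case $\mu=0$ of the theorem.

**The lower bound at $\theta=\mu^2=b^\gamma$.** Let $n_0=\lfloor1/(\theta L^3)\rfloor$ and $v=\operatorname{artanh}\mu$. We count the draws before and after time $n_0$ separately.

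The log-likelihood ratio of the first $n_0$ signs against fair signs is $vS_{n_0}-n_0\ln\cosh v$, and $n_0v^2=O(L^{-3})$. By Hoeffding's inequality, under either law its absolute value exceeds $L^{-1/2}$ with probability at most $e^{-\Omega(L^2)}$. Consequently,

$$\mathbb E_\mu\chi=(1+o(1))\,\mathbb E_0\chi+o(b^2)\tag{10}$$

uniformly over $[0,1]$-valued functions $\chi$ of these signs and the private randomness.

*Draws up to time $n_0$.* Truncate the estimator: let $N'=N\wedge n_0$, and return $T'=T$ if $N\le n_0$ and $T'=1$ otherwise. We claim that

$$\mathbb E_0N'\ge(c_0\gamma-o(1))L.$$

This is clear if $\mathbb E_0N'\ge L$. Otherwise, Markov's inequality gives $\mathbb E_0T'\le\beta:=b+L/n_0$, and $\ln(1/\beta)\sim\gamma L$. Since $T'\ge T$, Lemma 4 applies to $T'$ and proves the claim. By (10) with $\chi=N'/n_0$, the same bound holds for $\mathbb E_\mu N'$.

*Draws after time $n_0$.* Under $\mathbb Q$, let the first $n_0$ signs have mean $\mu$ and let the rest be fair. This law is absolutely continuous with respect to the fair law, so the estimator stops almost surely.

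Apply (10) to $\chi=\mathbb E_0[T\mid Z_1,\ldots,Z_{n_0}]$. It gives $\mathbb E_{\mathbb Q}T\le2b$ for small $b$. Lemma 2 and (1) then give

$$\mathbb E_\mu(N-n_0)^+\ge\frac{d(\theta-b\,\Vert\,2b)}{\theta(1+\theta)/2}\ge\big(2(1-\gamma)-o(1)\big)L.$$

Adding the two contributions completes the proof. ∎

### B.5 Proof for Theorem 3

Let $h_1(z)=\mathbb Eh(z,Z_2,\ldots,Z_r)-\theta$ and $\zeta=\mathbb Eh_1(Z)^2$. The orthogonal decomposition of a U-statistic (Hoeffding, 1948) provides $\delta_1=\zeta$ and $\delta_2,\ldots,\delta_r\ge0$ such that

$$\operatorname{Var}U_n=\sum_{j=1}^r\binom rj^2\binom nj^{-1}\delta_j,\qquad\sum_{j=1}^r\binom rj\delta_j=\operatorname{Var}h\le1.\tag{11}$$

The next lemma is an analogue of the classical inequality $(F')^2\le2F\sup|F''|$ for nonnegative functions on the line.

**Lemma 5.** *For every $P$, $r\zeta\le4\theta$.*

*Proof.* Since $|h_1|\le2$ and $\mathbb Eh_1=0$, the measure $dP'=(1-h_1/2)\,dP$ is a probability distribution. Write

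$$\prod_{i=1}^r\Big(1-\tfrac12h_1(Z_i)\Big)=1-\tfrac12\sum_{i=1}^rh_1(Z_i)+\Delta.$$

By (11), $r\zeta\le1$. Orthogonality of the terms of the product then gives

$$\mathbb E\Delta^2=(1+\zeta/4)^r-1-r\zeta/4\le(r\zeta/4)^2.$$

Hence $0\le\theta(P')=\theta-r\zeta/2+\mathbb E[h\Delta]\le\theta-r\zeta/4$. ∎

**Lemma 6.** *For $j>r$, we have $U_j\ge-r^2/j$ and $|U_j^{(i)}-U_j|\le2r/j$. For $j\ge2r$,*

$$\mathbb E\big[(U_{j-1}-U_j)^2\mid\mathcal G_j\big]\le\frac{32r}{j^2}\Big(U_j+\frac{r^3}j\Big).$$

*Proof.* Let $g_i$ be the average of $h$ over the $r$-subsets of the first $j$ draws that contain draw $i$. The $g_i$ average to $U_j$, and $U_j=(1-r/j)U_j^{(i)}+(r/j)g_i$. Thus

$$U_j^{(i)}-U_j=\frac rj\big(U_j^{(i)}-g_i\big)=\frac r{j-r}(U_j-g_i).\tag{12}$$

This gives the bound $2r/j$.

Define $\tilde g_i$ like $g_i$, but draw the other $r-1$ indices independently and uniformly from all $j$ indices. A repeated index occurs with probability $\kappa\le r^2/(2j)$, so $|\tilde g_i-g_i|\le2\kappa$. For the empirical distribution $P_j$ it follows that

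$$0\le\theta(P_j)\le U_j+2\kappa,$$

which gives $U_j\ge-r^2/j$.

Lemma 5 applied to $P_j$ says that $r\operatorname{Var}_i\tilde g_i\le4\theta(P_j)$. Therefore

$$r\operatorname{Var}_ig_i\le2r\operatorname{Var}_i\tilde g_i+8r\kappa^2\le8U_j+(16+8r)\kappa\le8\Big(U_j+\frac{r^3}j\Big).$$

Combine this with (12) and $j-r\ge j/2$. ∎

**The bias.** By Lemma 6, $U_M^-\le b/2$. The event $U_n\ge\tau_n$ requires $n\ge\Gamma\ge2r$. Fix such an $n$, and for $j\ge n$ put

$$K_j=U_j+\frac{r^3}n\ge0,\qquad\lambda=\frac n{128r},\qquad\lambda_j=\lambda\Big(2-\frac nj\Big).$$

For $j>n$, the increment $K_{j-1}-K_j$ has conditional mean zero given $\mathcal G_j$, and $\lambda_{j-1}|K_{j-1}-K_j|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Lemma 6,

$$\mathbb E\big[e^{\lambda_{j-1}K_{j-1}}\mid\mathcal G_j\big]\le\exp\Big(\Big(\lambda_{j-1}+\frac{32r\lambda_{j-1}^2}{j^2}\Big)K_j\Big)\le e^{\lambda_jK_j}.$$

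The last step holds because $32r\lambda_{j-1}^2\le\lambda n$ and $\lambda_j-\lambda_{j-1}\ge\lambda n/j^2$.

On $\{m^*=m\}$ with $m>n$, Lemma 6 gives $U_m\le2r/m$. Hence $K_m\le2r^3/n$ and $\lambda_mK_m\le r^2/32$. On this event, Markov's inequality yields

$$\mathbb P(U_n\ge\tau_n\mid\mathcal G_m)\le\exp\Big(\frac{r^2}{32}-\frac\Gamma{128r}\Big)=\frac b{2M}.$$

A union bound over $n$ gives $\mathbb P(\mathcal E\mid\mathcal G_M)\le b/2$. By Lemma 1(b), $0\le D\le b$ for every list.

**The mean size.** Since $\binom rj/\binom nj\le(r/n)^j$, equation (11) and Lemma 5 give

$$\operatorname{Var}U_n\le\frac{4r\theta}n+\frac{r^2}{n^2},\qquad\mathbb EU_n^+\le\sqrt{\mathbb EU_n^2}\le\theta+\frac{2r}n.$$

The terms $\theta q_n$ with $n\theta\le2\Gamma$ sum to at most $2\Gamma$. For the other terms $\tau_n<\theta/2$, and Chebyshev's inequality gives

$$\theta q_n\le\frac{4\operatorname{Var}U_n}\theta\le\frac{18r}n.$$

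Lemma 1(c) now yields $\mathbb EN\le r+2\Gamma+20r\ln M$. This proves (i).

**The lower bound.** Let $\mathcal Z=\{-1,0,1\}$ and $s=\lfloor r/2\rfloor\ge r/3$. Let $g(z_1,\ldots,z_s)$ be the first nonzero argument, or $0$ if there is none. Take $h$ to be the symmetrization of $g(z_1,\ldots,z_s)\,g(z_{s+1},\ldots,z_{2s})$. Then $\theta=(\mathbb Eg)^2\ge0$.

Let $P$ put mass $1/s$ on $1$, and let $P'$ put mass $1/(2s)$ on each of $\pm1$. Both put their remaining mass on $0$. Then

$$\theta(P)\ge(1-1/e)^2,\qquad\theta(P')=0,\qquad\mathrm{KL}(P\Vert P')=\frac{\ln2}s.$$

Lemma 2 gives $\mathbb E_PN\ge\big((1-1/e)^2/\ln2-o(1)\big)sL$. The constant exceeds $1/2$, which proves (ii). ∎

### B.6 Proof for Corollary 1

In both settings we proved that $0\le D\le b$ for every list of $M$ points. The function $D$ does not depend on $P$, and it can be evaluated by averaging over the $M!$ orders of the list.

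With probability $1/(1+b)$, run Algorithm 1. Otherwise, draw $M$ points and return $1-D/b\in[0,1]$. Since $\mathbb ED=\mathbb ET-\theta$, the output has mean

$$\frac{\mathbb ET}{1+b}+\frac{b-\mathbb ED}{1+b}=\frac{\theta+b}{1+b}.$$

The second branch adds at most $bM$ draws on average. This is at most $3$ in Theorem 1 and at most $2r^2+1$ in Theorem 3. ∎
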